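# Locally Private Identity and Independence Testing: A Short Proof of the Optimal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Canonne, Freitag, Sun, and Tyagi determined how many users are needed to test identity and independence of discrete distributions under noninteractive local differential privacy, with and without shared randomness. We give a short, self-contained proof of these bounds, including the lower bounds that they import from earlier work. All four one-bit protocols become instances of one test, analyzed by one variance calculation. The lower bounds for both tasks come from one explicit family of alternatives. Against private coins, the signs of the alternative are chosen by a Metropolis walk with a Gaussian stationary distribution. This replaces the spectral construction used in earlier proofs.

## I. Introduction

Under *local differential privacy* (LDP), each of $n$ players holds one sample from an unknown distribution and randomizes it before sending it to a referee. The referee must answer a statistical question from the noisy messages. Two basic questions are whether the distribution equals a given reference, and whether a distribution on pairs has independent coordinates.

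Acharya, Canonne, Freitag, Sun, and Tyagi [1] found the number of players that noninteractive protocols need for these two tasks. They showed that it drops polynomially when the players share a random seed. Their protocols are analyzed separately, with the help of a mean tester for product distributions, a private learning algorithm, and two hashing theorems. Their lower bounds go through a reduction to the chi-square contraction bounds of [3]. The final rates have a common form, which suggests the following question.

> *Is there one elementary argument for all the upper bounds, and one for all the lower bounds?*

We give two such arguments. They assume only textbook facts: Hadamard matrices of order $2^m$, Gaussian integrals, and the inequalities of Markov, Chebyshev, Jensen, Cauchy–Schwarz, and Pinsker.

### A. Results and techniques

Table I lists the bounds. Here $k$ is the alphabet size, $\varepsilon$ the distance parameter, and $\rho$ the privacy parameter.

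**Table I.** Sample complexity at constant error probability.

| | Private-coin | Public-coin |
|---|---|---|
| Identity testing | $\Theta\big(\frac{k^{3/2}}{\varepsilon^2\rho^2}\big)$ (Theorems 1, 2, 6) | $\Theta\big(\frac{k}{\varepsilon^2\rho^2}\big)$ (Theorems 3, 6) |
| Independence testing | $\Theta\big(\frac{k^{3}}{\varepsilon^2\rho^2}\big)$ (Theorems 4, 6) | $\Theta\big(\frac{k^{2}}{\varepsilon^2\rho^2}\big)$ (Theorems 5, 6) |

(The summary table of [1] prints $\rho^4$ in one entry, but its theorems have $\rho^2$.)

As in [1], the upper bounds hold for all $k\ge1$ and $\varepsilon,\rho\in(0,1]$. They are attained with one bit per player, and error probability $\delta$ costs a factor $O(\log(1/\delta))$. We also recover the guarantee for the RAPPOR mechanism.

The lower bounds need some restriction, since there are no alternatives when $k=1$ or $\varepsilon=1$. We prove them for all $k\ge2$ and $\varepsilon\le1/6$, the range of $\varepsilon$ in which the construction of [1] is defined. The Appendix, which the rest of the paper does not use, extends them to every fixed $\varepsilon<1$ once $k$ is large enough.

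*Upper bounds.* Both tasks ask whether a vector $\Delta$ vanishes. The referee estimates several signed sums of the entries of $\Delta$, does so twice, and takes the inner product of the two results. For independence testing we use sign patterns of product form, for which the signed sum has a direct unbiased estimator. The identity tester then applies unchanged. There is no learning phase, no tolerant tester, and no separate test for binary alphabets.

*Lower bounds.* A private-coin protocol determines a matrix $B$ with the following property. A random perturbation $\phi$ of the null distribution is hard to detect if $\langle B\phi,B\phi'\rangle$ is small for an independent copy $\phi'$. Earlier proofs arrange this by perturbing along singular vectors of $B$. They must then bound the moment generating function of a Rademacher chaos. Since the singular vectors are arbitrary, they must also check that the perturbed vector is nonnegative and far from the null. Independence testing needs a further reduction.

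We keep the perturbations on fixed, disjoint cells and make their signs dependent. Nonnegativity and distance can then be read off cell by cell, for both tasks. The signs are the steps of a Metropolis walk, so that $B\phi$ is a difference of two isotropic Gaussian vectors. One Gaussian integral finishes the proof.

### B. Related prior work

Early locally private tests for both tasks appear in [10], [17], and [2]. The mechanisms we use are all known: randomized response [18], RAPPOR [9], one-bit Hadamard Response [5], and random subsets and their products [1], [2], [4]. Our statistic is a split-sample version of the U-statistics in [7], [12], and [15]. The fourth-moment bounds are special cases of Bonami's inequality [8]. Section III is thus a streamlining of known ideas, arranged so that it carries over to independence testing.

The paired perturbation is due to Paninski [16], and a checkerboard layout of it appears in [1]. Lemma 5 is Ingster's second-moment method [11] in the form developed for channels by Acharya, Canonne, and Tyagi [3]; see also [7, Theorem 5]. The idea of choosing the alternatives after seeing the channels is also from [3]. The averaging argument for public coins is standard; compare [2] and [7].

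The closest other proofs of the private-coin lower bound are by Berrett and Butucea [7] and by Lam-Weil, Laurent, and Loubes [12]. Both concern identity testing. For the uniform reference, [7, Theorem 6] covers $\varepsilon=O(1/\sqrt{\log k})$, and [12, Theorem 3.2] has the analogous restriction in $\ell_2$.

The walk comes from discrepancy theory. Liu, Sah, and Sawhney [13] introduced Gaussian-preserving walks with steps in $\{-1,0,1\}$ to balance vectors. Aden-Ali [6] builds such a walk from a lazy form of the Metropolis rule [14]. Lemma 6 is a minor variant of these constructions, and we prove it in full. Our contribution is to use it to choose the alternatives in a testing problem, which to our knowledge has not been done before.

### C. Organization

Section II fixes the model. Section III gives the test and applies it to identity testing. Sections IV-A and IV-B apply it to independence testing, and Section IV-C proves the lower bounds for both tasks.

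## II. The setup: local privacy and testing protocols

### A. Notation

The domain $\mathcal X$ is $[k]=\{1,\dots,k\}$ for identity testing and $[k]\times[k]$ for independence testing. We write $N=|\mathcal X|$ and treat functions on $\mathcal X$ as vectors in $\mathbb R^N$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, also for matrices. We put $(g\otimes h)(x_1,x_2)=g(x_1)h(x_2)$ and $d_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$. Logarithms are natural.

The inequalities of Pinsker and Jensen give

$$2\,d_{\rm TV}(P,Q)^2\le \mathrm{KL}(P\|Q)\le\log\sum_y\frac{P(y)^2}{Q(y)}.\tag{1}$$

Shifting $\mathcal N(0,\sigma^2I)$ by a vector $b$ produces KL divergence $\|b\|_2^2/(2\sigma^2)$, so Pinsker's inequality also gives

$$d_{\rm TV}\big(\mathcal N(0,\sigma^2I),\mathcal N(b,\sigma^2I)\big)\le\frac{\|b\|_2}{2\sigma}.\tag{2}$$

### B. Local differential privacy and protocols

A channel $W$ from $\mathcal X$ to a countable set of messages is *$\rho$-LDP* if $W(y\mid x)\le e^\rho W(y\mid x')$ for all $x,x',y$. The players hold independent samples from a distribution $p$. Player $i$ passes her sample through a $\rho$-LDP channel $W_i$, and the referee applies a possibly randomized test to the $n$ messages.

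In a *private-coin* protocol the channels are fixed. This covers channels chosen with private randomness, because a mixture of $\rho$-LDP channels is $\rho$-LDP. In a *public-coin* protocol the channels depend on a seed $V$ that is independent of the samples and known to the referee. They must be $\rho$-LDP for each value of $V$.

### C. Testing tasks

Throughout, $k\ge1$, $\varepsilon,\rho\in(0,1]$, and $\delta\in(0,1/2]$.

*Identity testing.* A reference distribution $q$ is given, and the null hypothesis is $p=q$. We call $p$ *far* if $d_{\rm TV}(p,q)>\varepsilon$, and we set $\Delta=p-q$. Sample complexity refers to the worst reference $q$.

*Independence testing.* The null hypothesis is that $p$ is a product distribution. We call $p$ *far* if its total variation distance from the set of product distributions exceeds $\varepsilon$. We set $\Delta=p-p_1\otimes p_2$, where $p_1,p_2$ are the marginals of $p$.

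A protocol solves the $(k,\varepsilon,\delta)$ version of a task if it accepts under the null and rejects every far $p$, each with error probability below $\delta$. In both tasks, Cauchy–Schwarz shows that

$$\Delta=0\ \text{ under the null},\qquad \|\Delta\|_2^2>\frac{4\varepsilon^2}{N}\ \text{ if $p$ is far}.\tag{3}$$

For the upper bounds it is enough to reach error probability $1/5$. The majority of $t$ independent runs then errs with probability at most $2^t5^{-t/2}$, which is below $\delta$ for some $t=O(\log(1/\delta))$.

## III. Locally private identity testing

Every protocol in this paper ends with the following test.

**Lemma 1.** *Let $\tau>0$ and $v=\tau/(100\sqrt D)$. Let $Z,Z'$ be i.i.d. random vectors in $\mathbb R^D$ with mean $\mu$ and covariance $\Sigma\preceq vI$. The test that accepts when $\langle Z,Z'\rangle<\tau/2$ distinguishes $\mu=0$ from $\|\mu\|_2^2\ge\tau$ with error probability at most $1/10$.*

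*Proof.* By independence, $\langle Z,Z'\rangle$ has mean $\|\mu\|_2^2$ and variance

$$\operatorname{tr}\big((\Sigma+\mu\mu^\top)^2\big)-\|\mu\|_2^4=\operatorname{tr}(\Sigma^2)+2\mu^\top\Sigma\mu\le Dv^2+2v\|\mu\|_2^2 .$$

In either case, an error requires a deviation of at least $\frac12\max\{\tau,\|\mu\|_2^2\}$ from the mean. By Chebyshev's inequality this has probability at most $4Dv^2/\tau^2+8v/\tau<1/10$. ∎

### A. Private-coin protocols

#### 1) Testing with RAPPOR

In RAPPOR, a player with sample $X$ takes the basis vector $e_X\in\{0,1\}^k$ and flips each bit independently with probability $\beta=1/(e^{\rho/2}+1)$. Two basis vectors differ in two bits, so the output $Y$ is $\rho$-LDP.

**Theorem 1.** *With private coins and RAPPOR messages, $O\big(\frac{k^{3/2}}{\varepsilon^2\rho^2}\log\frac1\delta\big)$ players suffice for $\rho$-LDP $(k,\varepsilon,\delta)$-identity testing.*

*Proof.* Let $\alpha=1-2\beta=\tanh(\rho/4)\ge\rho/5$. Conditioning on $X$ gives

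$$\mathbb EY=\beta\mathbf 1+\alpha p,\qquad \operatorname{Cov}(Y)=\beta(1-\beta)I+\alpha^2\operatorname{Cov}(e_X)\preceq2I.$$

So the average of $(Y-\beta\mathbf 1)/\alpha-q$ over $m$ players has mean $\Delta$ and covariance at most $2I/(m\alpha^2)$. In view of (3), we apply Lemma 1 to two such averages with $D=k$ and $\tau=4\varepsilon^2/k$. It suffices to take $m=\lceil50k^{3/2}/(\varepsilon^2\alpha^2)\rceil$. ∎

#### 2) Testing with one-bit Hadamard Response

A *query* is a function $f\colon\mathcal X\to\{-1,1\}$. A player answers it by sending $f(X)$ with its sign flipped with probability $1/(e^\rho+1)$. This bit is $\rho$-LDP and has mean $\eta\langle p,f\rangle$, where $\eta=\tanh(\rho/2)\ge\rho/3$.

Given $v\in(0,1]$, let $A_f$ be the average of $\lceil4/(v\eta^2)\rceil$ answers, divided by $\eta$. It has mean $\langle p,f\rangle$ and variance at most $v/4$. Hence $Z_f=A_f-\langle q,f\rangle$ satisfies

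$$\mathbb EZ_f=\langle\Delta,f\rangle,\qquad\operatorname{Var}Z_f\le v,\qquad Z_f\text{ uses one bit from each of }O\big(1/(v\rho^2)\big)\text{ players}.\tag{4}$$

The following algorithm uses nothing about $Z_f$ except (4).

> **Algorithm 1: Locally private testing from queries**
>
> **Input:** queries $f_1,\dots,f_D$, with $D\le320N$.
>
> 1. Set $\tau=2D\varepsilon^2/N$ and $v=\tau/(100\sqrt D)$.
> 2. Using $2D$ disjoint groups of players, form two independent copies $Z,Z'$ of $(Z_{f_1},\dots,Z_{f_D})$.
> 3. Accept if $\langle Z,Z'\rangle<\tau/2$, and reject otherwise.

Call the list of queries *good* for $\Delta$ if

$$\sum_{j=1}^D\langle\Delta,f_j\rangle^2\ge\frac D2\|\Delta\|_2^2.$$

**Lemma 2.** *Algorithm 1 uses $O\big(N\sqrt D/(\varepsilon^2\rho^2)\big)$ players. If the list is good for $\Delta$, it errs with probability at most $1/10$.*

*Proof.* We have $v=\sqrt D\varepsilon^2/(50N)\le1$, and the number of players is $O(D/(v\rho^2))$. The coordinates of $Z$ are independent, so its covariance is at most $vI$. By (3) and goodness, its mean is zero under the null and has squared norm at least $\tau$ when $p$ is far. Apply Lemma 1. ∎

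**Theorem 2.** *With private coins and one-bit messages, $O\big(\frac{k^{3/2}}{\varepsilon^2\rho^2}\log\frac1\delta\big)$ players suffice for $\rho$-LDP $(k,\varepsilon,\delta)$-identity testing.*

*Proof.* Let $K$ be the power of two with $k\le K<2k$. Let $H$ consist of $k$ columns of a $K\times K$ Hadamard matrix, so that $H^\top H=KI$. Then $\|H\Delta\|_2^2=K\|\Delta\|_2^2$, and the rows of $H$ form a good list for every $\Delta$. Apply Lemma 2 with $D=K$ and $N=k$. ∎

### B. Public-coin protocols

Shared randomness lets the players use a list of constant length. To see this we need two moments of a random signed sum.

**Lemma 3.** *Let $a_1,\dots,a_k$ be vectors in a Euclidean space, let $S=\sum_x\|a_x\|_2^2$, and let $g$ be uniform on $\{-1,1\}^k$. Then $R=\|\sum_xg(x)a_x\|_2^2$ satisfies $\mathbb ER=S$ and $\mathbb ER^2\le3S^2$.*

*Proof.* We have $R=S+2\sum_{x<x'}g(x)g(x')\langle a_x,a_{x'}\rangle$. The terms of the sum are centered and uncorrelated, so $\operatorname{Var}R=4\sum_{x<x'}\langle a_x,a_{x'}\rangle^2\le2S^2$. ∎

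Taking $a_x=\Delta(x)$ shows that a uniformly random query $f$ satisfies

$$\mathbb E\langle\Delta,f\rangle^2=\|\Delta\|_2^2,\qquad\mathbb E\langle\Delta,f\rangle^4\le9\|\Delta\|_2^4.\tag{5}$$

We write $9$ in place of $3$ so that (5) can be reused in Section IV.

**Theorem 3.** *With public coins and one-bit messages, $O\big(\frac{k}{\varepsilon^2\rho^2}\log\frac1\delta\big)$ players suffice for $\rho$-LDP $(k,\varepsilon,\delta)$-identity testing.*

*Proof.* Use the seed to draw $D=320$ independent queries satisfying (5). If $\Delta=0$, every list is good. Otherwise, by Chebyshev's inequality, the list fails to be good with probability at most $8D/(D/2)^2=1/10$. By Lemma 2, Algorithm 1 uses $O(N/(\varepsilon^2\rho^2))$ players and errs with total probability at most $1/5$. ∎

## IV. Locally private independence testing

Now $\Delta=p-p_1\otimes p_2$ and $N=k^2$. A *product query* is a query $g\otimes h$ with $g,h\in\{-1,1\}^k$. For such a query,

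$$\langle\Delta,g\otimes h\rangle=\langle p,g\otimes h\rangle-\langle p,g\otimes\mathbf 1\rangle\,\langle p,\mathbf 1\otimes h\rangle.$$

Three disjoint groups of players therefore give the unbiased estimator

$$Z_{g\otimes h}=A_{g\otimes h}-A_{g\otimes\mathbf 1}\,A_{\mathbf 1\otimes h}.$$

The three estimates on the right are independent, with means in $[-1,1]$ and variances at most $v/4$. Hence

$$\operatorname{Var}Z_{g\otimes h}\le \frac v4+\Big(\frac v4\Big)^2+2\cdot\frac v4\le v.$$

So (4) holds, and Algorithm 1 and Lemma 2 apply to any list of product queries.

### A. Private-coin protocols

**Theorem 4.** *With private coins and one-bit messages, $O\big(\frac{k^{3}}{\varepsilon^2\rho^2}\log\frac1\delta\big)$ players suffice for $\rho$-LDP $(k,\varepsilon,\delta)$-independence testing.*

*Proof.* Take $H$ as in Theorem 2. The $D=K^2<4k^2$ rows of the Kronecker product $H\otimes H$ are product queries. They form a good list for every $\Delta$, because $(H\otimes H)^\top(H\otimes H)=K^2I$. Apply Lemma 2. ∎

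### B. Public-coin protocols

**Theorem 5.** *With public coins and one-bit messages, $O\big(\frac{k^{2}}{\varepsilon^2\rho^2}\log\frac1\delta\big)$ players suffice for $\rho$-LDP $(k,\varepsilon,\delta)$-independence testing.*

*Proof.* Draw $g$ and $h$ independently and uniformly. Viewing $\Delta$ as a matrix, we have $\langle\Delta,g\otimes h\rangle=g^\top\Delta h$. Apply Lemma 3 to the entries of $\Delta h$ with $h$ fixed, and then to the columns of $\Delta$:

$$\mathbb E(g^\top\Delta h)^2=\mathbb E\|\Delta h\|_2^2=\|\Delta\|_2^2,\qquad \mathbb E(g^\top\Delta h)^4\le3\,\mathbb E\|\Delta h\|_2^4\le9\|\Delta\|_2^4.$$

This is (5), so the proof of Theorem 3 applies with $N=k^2$. ∎

### C. Lower bounds

We treat the two tasks together. Recall that $N=k$ for identity testing and $N=k^2$ for independence testing.

**Theorem 6.** *Let $k\ge2$, $\rho\in(0,1]$, and $\varepsilon\in(0,1/6]$. A $\rho$-LDP protocol for $(k,\varepsilon,1/3)$-identity or independence testing needs $\Omega\big(\frac{N^{3/2}}{\varepsilon^2\rho^2}\big)$ players with private coins, and $\Omega\big(\frac{N}{\varepsilon^2\rho^2}\big)$ players with public coins.*

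We first describe the alternatives. Split $[k]$ into $\lfloor k/2\rfloor$ pairs, leaving one element unused if $k$ is odd. A *cell* is a pair for identity testing, and a product of two pairs for independence testing. There are $d\ge N/9$ cells. Let $u$ be uniform on their union. For identity testing we take $q=u$, and for independence testing $u$ is a product distribution. So $u$ satisfies the null hypothesis in both tasks.

Let $\phi_j$ vanish outside the $j$th cell, and on that cell let it equal

$$\frac{3\varepsilon}{d}\begin{pmatrix}1&-1\end{pmatrix}\qquad\text{or}\qquad\frac{3\varepsilon}{2d}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$

according to the task. Then $\|\phi_j\|_1=6\varepsilon/d$. For $\theta\in\{-1,0,1\}^d$ put $\phi_\theta=\sum_j\theta_j\phi_j$. Since $\varepsilon\le1/6$, every $u+\phi_\theta$ is a probability distribution.

**Lemma 4.** *If $\theta$ has fewer than $d/3$ zero entries, then $u+\phi_\theta$ is far.*

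*Proof.* For identity testing, $\|\phi_\theta\|_1>4\varepsilon$.

For independence testing, fix a product distribution and a cell with $\theta_j\ne0$. On this cell, $u+\phi_\theta$ is a symmetric $2\times2$ matrix $F$ with eigenvalues $1/(2d)$ and $3\varepsilon\theta_j/d$. The product distribution restricts to a matrix $G$ of rank at most one. For a unit vector $a$ with $Ga=0$,

$$\|F-G\|_1\ge\|(F-G)a\|_2=\|Fa\|_2\ge3\varepsilon/d.$$

Summing over more than $2d/3$ cells gives an $\ell_1$ distance above $2\varepsilon$. ∎

Next we bound what the messages reveal about a perturbation. Fix $\rho$-LDP channels $W_1,\dots,W_n$, and let $P_\phi$ be the law of the messages when the samples come from $u+\phi$.

**Lemma 5.** *There is an $N\times N$ matrix $B$ with the following properties.*

*(i) If $\sum_x\phi(x)=0$, then $\|B\phi\|_2\le2\rho\sqrt n\,\|\phi\|_1$.*

*(ii) Let $\phi$ be random, with finitely many values and with $u+\phi$ always a distribution. If $\phi'$ is an independent copy of $\phi$, then*

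$$2\,d_{\rm TV}(\mathbb EP_\phi,P_0)^2\le\log\mathbb E\,e^{\langle B\phi,B\phi'\rangle}.$$

*Proof.* Write $W_i\phi(y)=\sum_xW_i(y\mid x)\phi(x)$. Privacy gives

$$|W_i(y\mid x)-W_iu(y)|\le(e^\rho-1)W_iu(y)\le2\rho\,W_iu(y).\tag{6}$$

In particular, messages with $W_iu(y)=0$ never occur, and we discard them. The bilinear forms

$$\langle\phi,\psi\rangle_i=\sum_y\frac{W_i\phi(y)\,W_i\psi(y)}{W_iu(y)}$$

are finite by (6) and positive semidefinite. So their sum equals $\langle B\phi,B\psi\rangle$ for some $N\times N$ matrix $B$.

If $\phi$ sums to zero, (6) gives $|W_i\phi(y)|\le2\rho\|\phi\|_1W_iu(y)$. Hence $\langle\phi,\phi\rangle_i\le4\rho^2\|\phi\|_1^2$, which proves (i).

For (ii), the messages are independent given $\phi$, so

$$\sum_{\mathbf y}\frac{(\mathbb EP_\phi(\mathbf y))^2}{P_0(\mathbf y)}=\mathbb E\prod_{i=1}^n\langle u+\phi,u+\phi'\rangle_i=\mathbb E\prod_{i=1}^n\big(1+\langle\phi,\phi'\rangle_i\big).$$

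The middle expression shows that each factor is nonnegative. Now use $1+t\le e^t$ and (1). ∎

The last ingredient chooses the signs against a private-coin protocol. It is a variant of the walks in [13] and [6].

**Lemma 6.** *Let $b_1,\dots,b_d\in\mathbb R^N$ have Euclidean norm at most $L$, and let $\sigma>0$. There are jointly distributed $\theta\in\{-1,0,1\}^d$ and $w_0,w_d\in\mathbb R^N$ such that each of $w_0,w_d$ has law $\mathcal N(0,\sigma^2I)$, and*

$$\sum_{j=1}^d\theta_jb_j=w_d-w_0,\qquad\Pr[\theta_j=0]\le\frac L{2\sigma}\ \text{ for all }j.$$

*Proof.* Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$, and draw $w_0$ from it. Given $w_{j-1}=w$, propose a uniform sign $s$. Set $\theta_j=s$ with probability $\min\{1,\gamma(w+sb_j)/\gamma(w)\}$, and set $\theta_j=0$ otherwise. Put $w_j=w+\theta_jb_j$.

Suppose that $w_{j-1}$ has density $\gamma$. The probability flow from $w$ to $w+sb_j$ has density $\frac12\min\{\gamma(w),\gamma(w+sb_j)\}$, and so does the reverse flow. Thus $w_j$ also has density $\gamma$. Given $s$, the proposal is refused with probability $1-\int\min\{\gamma(w),\gamma(w+sb_j)\}\,dw$. This is the total variation distance in (2), so it is at most $L/(2\sigma)$. ∎

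*Proof of Theorem 6.* By Lemma 5(i), for any choice of channels the vectors $b_j=B\phi_j$ have norm at most

$$L=12\varepsilon\rho\sqrt n/d.$$

*Public coins.* Here $B$ and the laws $P_\phi$ depend on the seed $V$. For every $\theta\in\{-1,1\}^d$, the distribution $u+\phi_\theta$ is far, so correctness implies $\mathbb E_V\,d_{\rm TV}(P_{\phi_\theta},P_0)\ge1/3$. Apply Lemma 5(ii) with $V$ and $\theta$ fixed. Then average over $V$ and an independent uniform $\theta$:

$$\frac29\le2\,\mathbb E\,d_{\rm TV}(P_{\phi_\theta},P_0)^2\le\mathbb E\Big\|\sum_j\theta_jb_j\Big\|_2^2=\mathbb E\sum_j\|b_j\|_2^2\le dL^2.$$

Hence $n\ge d/(648\varepsilon^2\rho^2)=\Omega(N/(\varepsilon^2\rho^2))$.

*Private coins.* Now $B$ is fixed, so we may draw $\theta$ from Lemma 6, with $\sigma=6L$. The expected number of zero entries is at most $d/12$. By Markov's inequality and Lemma 4, $u+\phi_\theta$ is far with probability at least $3/4$. The referee therefore rejects with probability at least $\frac34\cdot\frac23=\frac12$ under $\mathbb EP_{\phi_\theta}$, and at most $\frac13$ under $P_0$. These two laws are thus at distance at least $1/6$, and Lemma 5(ii) gives

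$$e^{1/18}\le\mathbb E\,e^{\langle w_d-w_0,\;w_d'-w_0'\rangle},$$

where primes denote an independent copy.

The exponent is a sum of four terms, each distributed as $\langle w_0,w_0'\rangle$. By convexity, $e^{t_1+\dots+t_4}\le\frac14\sum_ie^{4t_i}$. So if $16\sigma^4<1$, then

$$e^{1/18}\le\mathbb E\,e^{4\langle w_0,w_0'\rangle}=\mathbb E\,e^{8\sigma^2\|w_0\|_2^2}=(1-16\sigma^4)^{-N/2}.$$

In all cases, therefore,

$$16\sigma^4\ge1-e^{-1/(9N)}\ge\frac1{10N}.\tag{7}$$

Since $\sigma^2=72^2n\varepsilon^2\rho^2/d^2$ and $d\ge N/9$, we obtain $n=\Omega(N^{3/2}/(\varepsilon^2\rho^2))$. ∎

## Appendix: Lower bounds for large distances

Larger cells extend the argument beyond the range of the construction in [1].

**Theorem 7.** *Fix $\varepsilon_0\in(1/6,1)$ and an integer $M$ with $2/\sqrt M<1-\varepsilon_0$. The bounds of Theorem 6 hold for all $\varepsilon\le\varepsilon_0$ and $k\ge M$, with constants depending on $M$.*

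*Proof.* By Theorem 6 we may assume $\varepsilon>1/6$, so the factor $\varepsilon^{-2}$ is bounded. Build the cells and $u$ from $\lfloor k/M\rfloor$ disjoint intervals of length $M$ in place of pairs. There are $d\ge N/(2M)^2$ cells.

For $l\in[M]$, define a perturbation $\phi_{j,l}$ of cell $j$ as follows. For identity testing, it moves all the mass of the cell to the point $x\equiv l \pmod M$. For independence testing, it spreads that mass evenly over the $M$ points with $x_1+x_2\equiv l\pmod M$. Then $\sum_l\phi_{j,l}=0$, and Lemma 5(i) gives $\|B\phi_{j,l}\|_2\le L$, where now $L=4\rho\sqrt n/d$.

*Distance.* Suppose $p$ is obtained from $u$ by applying one such perturbation in all but at most $d/\sqrt M$ cells. We bound the overlap $\sum_x\min\{p(x),r(x)\}=1-d_{\rm TV}(p,r)$ with a null distribution $r$. The unperturbed cells contribute at most $1/\sqrt M$. For identity testing, the other cells contribute at most $1/M$.

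For $r=r_1\otimes r_2$, consider a perturbed cell $J_1\times J_2$. The support of $p$ in it is a matching, so by Cauchy–Schwarz it contributes at most

$$\sum_{\substack{(x_1,x_2)\in J_1\times J_2\\ x_1+x_2\equiv l}}\sqrt{\frac{r_1(x_1)r_2(x_2)}{Md}}\le\sqrt{\frac{r(J_1\times J_2)}{Md}}.$$

By Cauchy–Schwarz again, these contributions sum to at most $1/\sqrt M$. In both tasks the overlap is at most $2/\sqrt M$, so $p$ is far.

*Public coins.* Choose $l$ independently and uniformly in each cell. The vectors $B\phi_{j,l}$ are centered and independent given $V$. As before, $2/9\le dL^2$, so $n=\Omega_M(N/\rho^2)$.

*Private coins.* We modify the walk by the standard device of sending equal flow around a cycle. At step $j$, put

$$c_l=\sum_{t=1}^{l}B\phi_{j,t},\qquad m(w)=\min_{0\le l\le M}\gamma(w+c_l),$$

and note that $c_0=c_M=0$. From $w$, propose a uniform $l\in[M]$ and accept it with probability $m(w-c_{l-1})/\gamma(w)\le1$. On acceptance, apply $\phi_{j,l}$ and move to $w+c_l-c_{l-1}$. Otherwise, stay and leave cell $j$ unperturbed.

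Under $\gamma$, the flow out of $w$ is $\frac1M\sum_{l=1}^Mm(w-c_{l-1})$, and the flow into $w$ is $\frac1M\sum_{l=1}^Mm(w-c_l)$. These agree, so $\gamma$ is preserved. By (2), the probability of refusal is

$$\int(\gamma-m)\le\sum_{l=1}^M\int\big(\gamma(w+c_{l-1})-\gamma(w+c_l)\big)_+\,dw\le\frac{ML}{2\sigma}.$$

Take $\sigma=2M^{3/2}L$. By Markov's inequality, with probability at least $3/4$ at most $d/\sqrt M$ cells are unperturbed, in which case the resulting distribution is far. The total perturbation $\phi$ again satisfies $B\phi=w_d-w_0$. So (7) holds, and $n=\Omega_M(N^{3/2}/\rho^2)$. ∎

## References

[1] J. Acharya, C. L. Canonne, C. Freitag, Z. Sun, and H. Tyagi, "Inference under information constraints III: Local privacy constraints," arXiv:2101.07981, 2021.

[2] J. Acharya, C. L. Canonne, C. Freitag, and H. Tyagi, "Test without trust: Optimal locally private distribution testing," in *Proc. AISTATS*, 2019, pp. 2067–2076.

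[3] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints I: Lower bounds from chi-square contraction," *IEEE Trans. Inf. Theory*, vol. 66, no. 12, pp. 7835–7855, 2020.

[4] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints II: Communication constraints and shared randomness," *IEEE Trans. Inf. Theory*, vol. 66, no. 12, 2020.

[5] J. Acharya and Z. Sun, "Communication complexity in locally private distribution estimation and heavy hitters," in *Proc. ICML*, 2019, pp. 51–60.

[6] I. Aden-Ali, "Optimal online discrepancy minimization in linear time," arXiv:2607.04388, 2026.

[7] T. B. Berrett and C. Butucea, "Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms," arXiv:2005.12601, 2020.

[8] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, no. 2, pp. 335–402, 1970.

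[9] Ú. Erlingsson, V. Pihur, and A. Korolova, "RAPPOR: Randomized aggregatable privacy-preserving ordinal response," in *Proc. ACM CCS*, 2014, pp. 1054–1067.

[10] M. Gaboardi and R. Rogers, "Local private hypothesis testing: Chi-square tests," in *Proc. ICML*, 2018, pp. 1626–1635.

[11] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] J. Lam-Weil, B. Laurent, and J.-M. Loubes, "Minimax optimal goodness-of-fit testing for densities and multinomials under a local differential privacy constraint," arXiv:2002.04254, 2020.

[13] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," in *Proc. ITCS*, 2022, pp. 101:1–101:10.

[14] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, "Equation of state calculations by fast computing machines," *J. Chem. Phys.*, vol. 21, no. 6, pp. 1087–1092, 1953.

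[15] J. Mun, S. Kwak, and I. Kim, "Minimax optimal two-sample testing under local differential privacy," arXiv:2411.09064, 2024.

[16] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, pp. 4750–4755, 2008.

[17] O. Sheffet, "Locally private hypothesis testing," in *Proc. ICML*, 2018, pp. 4612–4621.

[18] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, no. 309, pp. 63–69, 1965.
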